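\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\rank}{rank}
\newcommand{\T}{{\sf T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\Plin}{\mathbf{P}_K^{\rm lin}}

\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
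\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{A Short Proof of the Signal-plus-Noise Decomposition of \\ Large Random Kronecker Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Kronecker graphs describe large networks through a few parameters.
Liao, Xia, Niu, and Xiao showed that, when the initiator is nearly constant, the adjacency $\A$ of such a graph on $N$ vertices is the sum of a signal of rank $O(\log N)$ and a zero-mean noise, up to a polylogarithmic error in spectral norm.
We give a short proof of this decomposition, with explicit constants.
When vertices are written as words, each entry of the signal is a sum with one term per letter, and the error bound, the linearity in the parameters, and the rank bound each follow in a few lines.
We also construct a noise with exactly the stated variance, a step that the original proof omits.
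The original statement includes the side claim $\|\A\|_2=\tilde O(\sqrt N)$, which is false in general.
We determine exactly when it holds, and prove that it always holds once the constant part of $\A$ is removed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A network with many vertices becomes easier to simulate and to compare with others once it is summarized by a small probabilistic model.
In the random Kronecker graph of Leskovec et al.~\cite{leskovec}, the summary is an $m\times m$ matrix $\bP_1$, whose $K$-th Kronecker power lists the edge probabilities among $N=m^K$ vertices.

To recover $\bP_1$ from one observed graph, Liao, Xia, Niu, and Xiao~\cite{liao} first denoise the adjacency and then solve a regression problem.
Their method rests on a structural result, \cite[Theorem~1]{liao}: if $\bP_1$ is within $O(N^{-1/2})$ of a constant matrix, then the adjacency is close to a signal plus a noise.
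The signal has rank at most $(m-1)K+1$ and, apart from a constant, is linear in the unknown parameters.

Nearly all of the original proof is spent on the properties of the signal, which are collected in \cite[Proposition~1]{liao}.
It uses singular value decompositions (SVDs) of Kronecker products and four auxiliary lemmas, and follows the intersections of singular subspaces from one Kronecker power to the next.
This paper shows that none of these tools is needed.

\subsection{Our Approach and Contribution}

We regard a vector of $\RR^N$ as a function of a word with $K$ letters.
Every column of the signal is then a sum of $K$ functions of one letter.
Such sums form a space of dimension $(m-1)K+1$: one dimension for the constants, and $m-1$ more for each position.
From this point of view,
\begin{enumerate}
  \item we derive all the properties of the signal (Proposition~\ref{prop:signal}) from one formula for its entries;
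  \item we prove the decomposition (Theorem~\ref{theo:main}) with an explicit error, an exponentially small failure probability, and exactly the noise variance stated in~\cite{liao}, citing only Hoeffding's inequality; and
  \item we correct the bound on $\|\A\|_2$ that accompanies the decomposition in~\cite{liao} (Remark~\ref{rem:norm}), and check that the consequence used there for denoising is unaffected (Corollary~\ref{coro:centered}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Kronecker graphs and their decomposition.}
The decomposition, the signal matrix, and the value $(m-1)K+1$ are due to~\cite{liao}.
That paper also expands the edge probabilities to first order and writes the signal as a sum of $K$ Kronecker products, which is our formula~\eqref{eq:entries} in matrix notation.
Our simplification is in how the conclusions are drawn from this formula.
Khobizy~\cite{khobizy} states a tensor version and deduces it from the analogous proposition in the same way as~\cite{liao}.
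We know of no other proof of the theorem.
Labeling the vertices of a Kronecker graph by words is standard, see for example \cite[Section~2]{radcliffe}.

\paragraph{Additive functions and matrix rank.}
Our dimension count is the classical count of degrees of freedom for a main-effects model in the analysis of variance~\cite{scheffe}.
Polynomials in the indicators of letters have been used to build low-rank approximations of Kronecker powers in complexity theory \cite[Section~6]{alman}; only degree one is needed here.
The recent preprint~\cite{block} gives an exact rank formula of a similar shape, affine in the recursion depth, for a family of block-recursive matrices.
We do not use that formula.

\paragraph{Random matrices.}
Rescaling entries to equalize their variances is a routine step in random matrix theory~\cite{bai}.
Lemma~\ref{lem:norm} and its proof by a net are textbook material \cite[Theorem~4.4.5]{vershynin}, included to keep the paper self-contained.

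\subsection{Notations and Organization of the Paper}

\paragraph{Notations.}
We write $[m]=\{1,\ldots,m\}$, $\one_n$ for the all-ones vector in $\RR^n$, and $\J_n=\one_n\one_n^\T$.
The indicator of a condition $E$ is $1_E$, and ${\rm vec}(\M)$ stacks the columns of $\M$.
The spectral norm is $\|\M\|_2$ and the largest absolute entry is $\|\M\|_{\max}$, so that
\begin{equation}\label{eq:max_to_op}
  \|\M\|_2\le N\|\M\|_{\max}\qquad\text{for }\M\in\RR^{N\times N}.
\end{equation}
The symbol $\tilde O(\cdot)$ means $O(\cdot)$ up to a fixed power of $\log N$.

\medskip

Section~\ref{sec:system} sets up the model and Section~\ref{sec:main} states the results.
Section~\ref{sec:discussion} compares the proof with the original one, and Section~\ref{sec:con} concludes.
Complete proofs are in Appendices~\ref{sec:lemmas} and~\ref{sec:proofs}.

\section{System Model and Preliminaries}
\label{sec:system}

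We use the model of~\cite{liao}, in which graphs are directed and may have loops.

\begin{Definition}[Random Kronecker graph]\label{def:graph}
Let $m\ge2$, $K\ge1$, and $N=m^K$.
Given an initiator $\bP_1\in(0,1)^{m\times m}$, put $\bP_K=\bP_1^{\otimes K}$.
Given also an $N\times N$ permutation matrix $\bPi$, the random Kronecker graph is the graph whose adjacency $\A\in\{0,1\}^{N\times N}$ has independent entries and mean $\EE[\A]=\bPi\bP_K\bPi^{-1}$.
\end{Definition}

\begin{Remark}[Vertices as words]\normalfont\label{rem:words}
We index the rows and columns of an $m^k\times m^k$ matrix by the words $i=(i_1,\ldots,i_k)\in[m]^k$ in lexicographic order.
Taking the Kronecker product with an $m\times m$ matrix $\mathbf{C}$ then appends one letter:
$[\M\otimes\mathbf{C}]_{(i,u),(j,v)}=M_{ij}C_{uv}$.
\end{Remark}

\begin{Assumption}[Nearly constant initiator]\label{ass:initiator}
As $N\to\infty$ with $m$ fixed, $\bP_1=p\J_m+\X/\sqrt N$, where $p\in(0,1)$ and $\|\X\|_{\max}=O(1)$.
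We write $\bar p=p^K$.
If $p$ depends on $N$, then $p$ and $1-\bar p$ stay bounded away from zero.
\end{Assumption}

\begin{Remark}[On Assumption~\ref{ass:initiator}]\normalfont
Since $\bar p\le p$, the assumption covers both regimes that appear in~\cite{liao}: a fixed $p$, and a density $p^K$ that is fixed or converges in $(0,1)$.
Our bounds are expressed through the quantity
\begin{equation}\label{eq:kappa}
  \kappa= K\|\X\|_{\max}/p=O(\log N).
\end{equation}
Throughout, ``$N$ large'' means that $4\kappa\le(1-\bar p)\sqrt N$, which holds for all but finitely many $K$.
\end{Remark}

\section{Main Results}
\label{sec:main}

We treat the deterministic signal in Section~\ref{subsec:signal} and the random adjacency in Section~\ref{subsec:adjacency}.

\subsection{Analysis of the signal matrix}
\label{subsec:signal}

As in~\cite{liao}, let $\bS_1=\X/N$ and
\begin{equation}\label{eq:def_S}
  \bS_k=\frac{p^{k-1}}N\,\J_{m^{k-1}}\otimes\X+p\,\bS_{k-1}\otimes\J_m\quad(2\le k\le K),
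  \qquad
  \Plin=\bar p\,\J_N+\sqrt N\,\bS_K .
\end{equation}
By Remark~\ref{rem:words}, step $k$ of this recursion multiplies an entry by $p$ and adds $p^{k-1}X_{i_kj_k}/N$ to it.
Hence, for all words $i,j\in[m]^K$,
\begin{equation}\label{eq:entries}
  [\bP_K]_{ij}=\prod_{t=1}^K\Big(p+\frac{X_{i_tj_t}}{\sqrt N}\Big),
  \qquad
  [\bS_K]_{ij}=\frac{p^{K-1}}N\sum_{t=1}^K X_{i_tj_t}.
\end{equation}
The next statement is \cite[Proposition~1]{liao} with explicit constants.
It is read off from~\eqref{eq:entries} in Appendix~\ref{subsec:proof_signal}.

\begin{Proposition}[Properties of the signal]\label{prop:signal}
Let Assumption~\ref{ass:initiator} hold and let $N$ be large. Then:
\begin{itemize}
  \item[(i)] $\|\bP_K-\Plin\|_{\max}\le\bar p\kappa^2/N$, $\|\bP_K-\Plin\|_2\le\bar p\kappa^2$, and $\|\bS_K\|_2\le\bar p\kappa$;
  \item[(ii)] ${\rm vec}(\bS_K)=\bTheta\,{\rm vec}(\X)$ for a matrix $\bTheta\in\RR^{N^2\times m^2}$ that depends only on $m,K,p$ and satisfies
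  \[
    \|\bTheta\|_{\max}\le\frac{p^{K-1}K}N,\qquad
    \bTheta\one_{m^2}=\frac{p^{K-1}K}N\one_{N^2},\qquad
    \bTheta^\T\one_{N^2}=\frac{p^{K-1}KN}{m^2}\one_{m^2};
  \]
  \item[(iii)] both $\bS_K$ and $\Plin$ have rank at most $(m-1)K+1$.
\end{itemize}
\end{Proposition}

\subsection{Decomposition of the adjacency}
\label{subsec:adjacency}

Put $\W=\A-\EE[\A]$.
Item~(i) of Proposition~\ref{prop:signal} already gives, for every realization of the graph,
\begin{equation}\label{eq:raw}
  \|\A-(\bPi\Plin\bPi^{-1}+\W)\|_2=\|\bP_K-\Plin\|_2\le\bar p\kappa^2=\tilde O(1).
\end{equation}
This is what the argument in~\cite{liao} establishes.
The variances of the entries of $\W$ are in general unequal, whereas \cite[Theorem~1]{liao} asserts a common variance $\bar p(1-\bar p)$.
Rescaling each entry gives the assertion as stated, as we show in Appendix~\ref{subsec:proof_main}.

\begin{Theorem}[Signal-plus-noise decomposition]\label{theo:main}
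Let $\A$ be as in Definition~\ref{def:graph}, let Assumption~\ref{ass:initiator} hold, and let $N$ be large.
There is a random matrix $\Z$ whose entries are independent, with mean zero and variance exactly $\bar p(1-\bar p)$, such that with probability at least $1-2e^{-3N}$,
\begin{align}
  \|\A-(\bPi\Plin\bPi^{-1}+\Z)\|_2&\le\bar p\kappa^2+\frac{8\kappa}{1-\bar p}=\tilde O(1),\label{eq:main}\\
  \|\A-\bar p\,\J_N\|_2&\le(2\bar p\kappa+4)\sqrt N=\tilde O(\sqrt N).\label{eq:norm}
\end{align}
Here $\bPi\Plin\bPi^{-1}=\bar p\,\J_N+\sqrt N\,\bS_K^{\bPi}$ has rank at most $(m-1)K+1$, and $\bS_K^{\bPi}=\bPi\bS_K\bPi^{-1}$ is linear in $\X$.
\end{Theorem}

The failure probabilities are summable, so both bounds hold almost surely for all sufficiently large $N$.
Theorem~\ref{theo:main} contains every assertion of \cite[Theorem~1]{liao} except for one, which needs a correction.

\begin{Remark}[On the norm of $\A$]\normalfont\label{rem:norm}
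In place of~\eqref{eq:norm}, the original statement has $\|\A\|_2=\tilde O(\sqrt N)$.
This is false in general.
For $m=2$, $p=0.8$, and $\X=\mathbf{0}$, the lower bound $\one_N^\T\A\one_N/N$ on $\|\A\|_2$ has mean $1.6^K$ and variance at most $1/4$, while $\sqrt N<1.42^K$.
In all cases, \eqref{eq:norm} gives
\[
  \|\A\|_2=N\bar p+\tilde O(\sqrt N).
\]
So the original claim holds if and only if $\bar p=\tilde O(N^{-1/2})$, which for fixed $p$ means $p\le m^{-1/2}$.
Theorem~\ref{theo:main} thus proves the claim whenever it is true.
\end{Remark}

The denoising step of~\cite{liao} is applied to a centered adjacency, for which this correction makes no difference.
The relevant statement is \cite[Proposition~2]{liao}, which we recover in Appendix~\ref{subsec:proof_centered}.

\begin{Corollary}[Decomposition of the centered adjacency]\label{coro:centered}
In the setting of Theorem~\ref{theo:main}, suppose that $\sum_{u,v}X_{uv}=\tilde O(N^{-1/2})$.
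Let $\hat q=\one_N^\T\A\one_N/N^2$ and $\bar\A=(\A-\hat q\,\J_N)/\sqrt N$.
Then, with probability $1-O(N^{-2})$,
\[
  \|\bar\A-(\bS_K^{\bPi}+\Z/\sqrt N)\|_2=\tilde O(N^{-1/2}).
\]
\end{Corollary}

\section{Comparison and Discussions}
\label{sec:discussion}

Table~\ref{table:comparison} matches the steps of the two proofs.
The largest saving is in the rank bound.
The original proof lifts the singular vectors of $\X$ to $mK$ vectors of $\RR^N$, and must then find $K-1$ linear relations among them.
We write down $(m-1)K+1$ spanning vectors at once.
They do not depend on $\X$, and no relation has to be found.

\begin{table}[htb]
\centering
\caption{The steps of the two proofs. The first three rows make up Proposition~\ref{prop:signal}.}
\label{table:comparison}
\smallskip
\begin{tabular}{p{2.9cm}p{7.2cm}p{5.2cm}}
\toprule
Step & Proof in \cite[Appendix~B]{liao} & Proof here\\
\midrule
Linearization & Binomial expansion, then a matrix recursion with error terms and the SVD of a Kronecker product & One scalar inequality\\[3pt]
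Sums of $\bTheta$ & Two lemmas that set up and solve a two-index recurrence & One count of pairs of words\\[3pt]
Rank & SVD of $\X$, two inductive lemmas on subspaces, and a regrouping of rank-one terms & One explicit spanning set\\[3pt]
Common variance and norm bound & Not argued & Two uses of Lemma~\ref{lem:norm}\\
\bottomrule
\end{tabular}
\end{table}

Formula~\eqref{eq:entries} and the three paragraphs of Appendix~\ref{subsec:proof_signal} therefore replace the whole of the original argument, which ends at~\eqref{eq:raw}.
They use no auxiliary lemma.
Probability enters only for the two assertions in the last row of the table.

\section{Conclusion}
\label{sec:con}

The edge probabilities of a Kronecker graph are products over the letters of two words.
Their first-order part is a sum over the letters, and such sums lie in a space of dimension $O(\log N)$.
Together with a standard norm bound, these two facts prove the signal-plus-noise decomposition of~\cite{liao} with explicit constants.

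\appendix

\section{Useful Lemmas}
\label{sec:lemmas}

Both lemmas are standard, and neither is needed for Proposition~\ref{prop:signal}.

\begin{Lemma}[Hoeffding's inequality, {\cite[Theorem~2]{hoeffding}}]\label{lem:hoeffding}
Let $\xi$ be a finite sum of independent random variables, the $k$-th of which takes values in an interval of length $c_k$.
If $c,s>0$ and $\sum_k c_k^2\le c^2$, then $\PP(\xi-\EE[\xi]\ge s)\le e^{-2s^2/c^2}$.
\end{Lemma}

\begin{Lemma}[Norm of a bounded random matrix]\label{lem:norm}
Let $\M\in\RR^{N\times N}$ have independent zero-mean entries, each taking values in an interval of length at most $c$.
Then $\|\M\|_2\le4c\sqrt N$ with probability at least $1-e^{-3N}$.
\end{Lemma}

\begin{proof}
We may assume $c>0$.
Take a maximal set $\mathcal N$ of unit vectors with pairwise distances greater than $1/4$.
The balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^N$.
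Choose unit vectors $\x,\y$ with $\x^\T\M\y=\|\M\|_2$.
By maximality they lie within $1/4$ of some $\uu,\vv\in\mathcal N$, and then
\[
  \uu^\T\M\vv=\|\M\|_2-(\x-\uu)^\T\M\y-\uu^\T\M(\y-\vv)\ge\|\M\|_2/2 .
\]
For each fixed pair $\uu,\vv\in\mathcal N$ we have $\sum_{i,j}(cu_iv_j)^2=c^2$, so Lemma~\ref{lem:hoeffding} gives $\PP(\uu^\T\M\vv\ge2c\sqrt N)\le e^{-8N}$.
By the union bound, $\PP(\|\M\|_2>4c\sqrt N)\le81^Ne^{-8N}\le e^{-3N}$.
\end{proof}

\section{Mathematical Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:signal}}
\label{subsec:proof_signal}

\paragraph{Item (i).}
Let $\delta=\kappa/\sqrt N\le1$.
Fix $i,j$ and put $y_t=X_{i_tj_t}/(p\sqrt N)$, so that $|y_t|\le\delta/K$.
By~\eqref{eq:entries}, $[\bP_K]_{ij}=\bar p\prod_t(1+y_t)$ and $[\Plin]_{ij}=\bar p\,(1+\sum_ty_t)$.
Expanding the product gives
\begin{equation}\label{eq:remainder}
  \Big|\prod_{t=1}^K(1+y_t)-1-\sum_{t=1}^Ky_t\Big|
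  \le\sum_{\ell=2}^K\binom K\ell\Big(\frac\delta K\Big)^\ell
  \le\sum_{\ell\ge2}\frac{\delta^\ell}{\ell!}\le\delta^2 .
\end{equation}
Thus $\|\bP_K-\Plin\|_{\max}\le\bar p\kappa^2/N$.
Also $\|\bS_K\|_{\max}\le\bar p\kappa/N$ by~\eqref{eq:entries}.
The two spectral bounds follow from~\eqref{eq:max_to_op}.

\paragraph{Item (ii).}
By~\eqref{eq:entries}, the coefficient of $X_{uv}$ in $[\bS_K]_{ij}$ is
\[
  \Theta_{(i,j),(u,v)}=\frac{p^{K-1}}N\,\#\{t:\ i_t=u,\ j_t=v\}.
\]
These counts are at most $K$, and their sum over $(u,v)$ is $K$.
Their sum over $(i,j)$ is $K(N/m)^2$, because $N/m$ words have a given letter in a given position.

\paragraph{Item (iii).}
Fix a column $j$. For every word $i$,
\[
  \sum_{t=1}^KX_{i_tj_t}=\sum_{t=1}^KX_{mj_t}+\sum_{t=1}^K\sum_{u=1}^{m-1}(X_{uj_t}-X_{mj_t})\,1_{i_t=u}.
\]
So every column of $\bS_K$, and hence of $\Plin$, is a linear combination of $\one_N$ and the $(m-1)K$ vectors $(1_{i_t=u})_{i\in[m]^K}$ with $t\in[K]$ and $u\in[m-1]$.
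\qed

\subsection{Proof of Theorem~\ref{theo:main}}
\label{subsec:proof_main}

Each $q_{ij}=\EE[A_{ij}]\in(0,1)$ is an entry of $\bP_K$, so~\eqref{eq:remainder} gives
\begin{equation}\label{eq:first_order}
  |q_{ij}-\bar p|\le\bar p(\delta+\delta^2)\le2\bar p\kappa/\sqrt N .
\end{equation}
Recall that $W_{ij}=A_{ij}-q_{ij}$, and define
\[
  Z_{ij}=\frac{W_{ij}}{\sqrt{r_{ij}}},\qquad
  r_{ij}=\frac{q_{ij}(1-q_{ij})}{\bar p(1-\bar p)},\qquad
  \eta=\frac{2\kappa}{(1-\bar p)\sqrt N}\le\frac12 .
\]
The $Z_{ij}$ are independent, with mean zero and variance $\bar p(1-\bar p)$.
Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$, \eqref{eq:first_order} yields $|r_{ij}-1|\le\eta$.
In particular $r_{ij}\ge1/2$, and so
\[
  \big|1-r_{ij}^{-1/2}\big|=\frac{|r_{ij}-1|}{r_{ij}+\sqrt{r_{ij}}}\le\eta .
\]
Lemma~\ref{lem:norm} therefore applies to $\W$ with $c=1$, and to $\W-\Z$ with $c=\eta$.
With probability at least $1-2e^{-3N}$,
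\[
  \|\W-\Z\|_2\le4\eta\sqrt N=\frac{8\kappa}{1-\bar p}
  \qquad\text{and}\qquad
  \|\W\|_2\le4\sqrt N .
\]
The first bound and~\eqref{eq:raw} give~\eqref{eq:main}.
The second gives~\eqref{eq:norm}, because $\|\EE[\A]-\bar p\,\J_N\|_2\le2\bar p\kappa\sqrt N$ by~\eqref{eq:max_to_op} and~\eqref{eq:first_order}.
The last sentence of the theorem follows from $\bPi\J_N\bPi^{-1}=\J_N$ and Items~(ii) and~(iii) of Proposition~\ref{prop:signal}.
\qed

\subsection{Proof of Corollary~\ref{coro:centered}}
\label{subsec:proof_centered}

By~\eqref{eq:main}, the norm in question is at most $\tilde O(N^{-1/2})+\sqrt N\,|\hat q-\bar p|$.
Items~(i) and~(ii) of Proposition~\ref{prop:signal} give
\[
  |\EE[\hat q]-\bar p|\le\frac{p^{K-1}K}{m^2\sqrt N}\Big|\sum_{u,v}X_{uv}\Big|+\frac{\bar p\kappa^2}N=\tilde O(N^{-1}).
\]
Lemma~\ref{lem:hoeffding}, applied to $\pm\hat q$ with $c=1/N$, gives $|\hat q-\EE[\hat q]|\le\sqrt{\log N}/N$ with probability at least $1-2N^{-2}$.
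\qed

\end{document}
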